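# Exact Planning with Continuous Action Durations: Two Concurrent Actions versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Concurrent probabilistic temporal planning reduces to a finite Markov decision process when durations are bounded integers. For continuous durations, Mausam and Weld (2008) derived integral Bellman equations and left their solution open. We show that the answer depends on how many actions can run at once. Our setting is theirs: TGP-style actions, independent durations, and minimum expected make-span.

Suppose that at most **two** actions run concurrently, and that durations have rational piecewise-polynomial densities of bounded support. Then the optimal cost at decision states consists of finitely many pieces, each an exponential polynomial divided by a polynomial. Some optimal policy starts actions only at happenings and at finitely many fixed ages of the running action. The optimum can be compared exactly with a rational, provided that the theory of the reals with restricted exponential, sine and cosine is decidable.

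With **three** concurrent actions, that comparison is undecidable, even if every duration is uniform and actions start only at happenings. No algorithm can always choose an optimal first action, and the optimal cost function need not be definable in any o-minimal structure.

## 1. Introduction

Planners for uncertain domains usually make time discrete, although the durations they model are continuous. A rover may drive, heat an instrument and transmit data at the same time, and none of these takes a predictable whole number of seconds (Bresina et al., 2002). When one activity ends, the best next step depends on how long the others have been running. The planner's state therefore contains real numbers.

For agents that do one thing at a time, continuous quantities can often be handled exactly. One finds a class of functions that Bellman backups preserve and computes with their descriptions (Boyan & Littman, 2000; Feng, Dearden, Meuleau, & Washington, 2004). Mausam and Weld (2008, Section 8.3) ask whether concurrent actions can be treated similarly. They write down the backup for two overlapping actions, find no suitable functional form outside special cases, and pose the solution of these equations as an open question. They also observe that with multi-modal durations, any point of an interval may turn out to be the decisive moment to act.

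In this paper we solve the equations for two concurrent actions and prove that no general exact method exists for three.

For two actions we allow any piecewise-polynomial densities with bounded support and rational data. The domain may have cycles, dead-ends and multi-modal durations, and the agent may act at any time. We fold the integral equations into a switched linear differential equation and prove that it switches finitely often. This gives a closed form and a finite set of decision ages (Theorem 5).

For three actions we construct domains with uniform durations whose optimal expected make-span is below $5650/3$ exactly when a given program halts (Theorem 7). The action model offers none of the usual tools for such a reduction. It has no numeric variables, hidden state or deadlines, and no precondition or outcome probability can refer to time. Our construction stores the program's register in the gap between two start times. Chance proposes each new value of the gap, and the agent decides only whether to go on.

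Section 2 describes the model. Sections 3 and 4 treat two and three concurrent actions. Section 5 discusses related work, and Sections 6 and 7 give open questions and conclusions. Two proofs appear in the Appendix.

## 2. Background

A *domain* has finitely many finite-valued state variables, finitely many actions, a start state and a goal. Finite-valued variables can be made Boolean by writing their values in binary. An action has

- a precondition, which is a partial assignment to the variables;
- finitely many outcomes, also partial assignments, with rational probabilities;
- a probability distribution over positive durations.

The outcome and duration of each execution are drawn independently of each other and of the past. We write $\Pr(X'|X,a)$ for the probability that the outcome of $a$ changes world state $X$ into $X'$.

Actions are *TGP-style* (Smith & Weld, 1999; Mausam & Weld, 2008). Two actions are *mutex* if their preconditions conflict, or if an outcome of one conflicts with an outcome or the precondition of the other. An action may start if its precondition holds, it is not already running, and it is not mutex with a running action. It cannot be interrupted. Its outcome is applied and observed when it terminates.

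The *concurrency* of a domain is the largest number of pairwise non-mutex actions applicable in one world state. It bounds the number of actions that run at once.

A *state* consists of a world state, the running actions, and their *ages*, meaning the times since they started. Initially, and after every start or termination, a *policy* inspects the history. It then either waits for the next termination, or names an action to be started after a delay of its choice unless a termination comes first. Policies are measurable. We take them to be deterministic, since one can condition on a randomized policy's random choices. A *happening* is time 0 or a termination, and a *happening policy* starts actions only at happenings.

The *make-span* is the first time at which the goal holds and nothing is running. We write $J^*(s)$ for the infimum of the expected make-span from state $s$, and $s_0$ for the start state, in which nothing is running. Successive executions of one action do not overlap and have i.i.d. positive durations. Hence, almost surely, only finitely many terminations occur in bounded time.

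With concurrency one, only mean durations matter. The problem is then a finite MDP, which we call the *serial MDP*.

## 3. Planning with Two Concurrent Actions

Throughout this section we make the following assumption.

**Assumption 1** *The concurrency is at most two. The duration of each action $a$ has a piecewise-polynomial density $f_a$ with bounded support, finitely many pieces, and rational coefficients and breakpoints.*

We rescale time so that the breakpoints are integers. Let $F_a(t)$ be the probability that $a$ lasts longer than $t$. Let $\Delta_a$ be the least $t$ with $F_a(t)=0$, which is an integer, and let $\Delta=\max_a\Delta_a$.

### 3.1 Bellman Equations

We first remove dead-ends. A world state is *solvable* if the goal can be reached from it with probability one in the serial MDP. A state is *safe* if letting its running actions terminate can only produce solvable world states. Safety does not depend on ages, and terminations preserve it.

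**Lemma 1** *$J^*$ is bounded on safe states and infinite on all others.*

**Proof:** From a safe state, wait at most $\Delta$ for the running actions to end, and then follow an optimal serial policy.

Conversely, let $\pi$ have finite expected make-span from $s$. Fix possible outcomes for the actions running in $s$, and let $X'$ be the world state they produce. A serial agent in $X'$ can simulate $\pi$ conditioned on these outcomes, drawing the simulated durations itself. Whenever $\pi$ starts an action, the agent executes it to completion, and it reveals the outcome to $\pi$ at the simulated termination.

Outcomes of non-mutex actions commute and preserve each other's preconditions. So the real world state is always the simulated one with the pending outcomes applied, and every action that $\pi$ starts is applicable. The agent reaches the goal almost surely, so $X'$ is solvable. □

From now on we allow only starts that keep the state safe. Decisions are taken in states $X$, where nothing runs, and in states $(X,a,t)$, where $a$ runs with age $t$. For a cost function $J$ on these states, put

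$$W_{X,a}(t)=F_a(t)\,J(X,a,t),$$

and let $W_{X,a}(t)=0$ for $t\ge\Delta_a$. This weighting removes the conditional densities from the backup. The weighted cost of waiting for $a$ to terminate is

$$N_{X,a}(t)=\int_t^\infty F_a(r)\,dr+F_a(t)\sum_{X'}\Pr(X'|X,a)\,J(X'). \tag{1}$$

The weighted cost of starting $b$ at once is

$$\begin{aligned}Q_{X,a,b}(t)={}&\int_0^\infty F_a(t+r)F_b(r)\,dr+\sum_{X'}\Pr(X'|X,a)\int_0^\infty f_a(t+r)\,W_{X',b}(r)\,dr\\&+\sum_{X'}\Pr(X'|X,b)\int_0^\infty f_b(r)\,W_{X',a}(t+r)\,dr.\end{aligned} \tag{2}$$

This is Equation 16 of Mausam and Weld (2008), weighted and extended to probabilistic outcomes. We drop the subscripts $X,a$ when they are clear.

Waiting until age $t'\ge t$, and then starting $b$ if $a$ is still running, has weighted cost $N(t)-N(t')+Q_b(t')$. Define

$$U=N-W,\qquad H=\max\{0,\ \max_b\,(N-Q_b)\}.$$

The Bellman equations are then

$$J(X)=0\ \text{ if $X$ is a goal, and otherwise }\ J(X)=\min_a W_{X,a}(0), \tag{3}$$

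$$U(t)=\max_{t\le t'\le\Delta_a}H(t'). \tag{4}$$

A solution is *bounded* if every $W_{X,a}$ is measurable and $0\le W_{X,a}\le CF_a$ for some constant $C$. Its *greedy policy* acts as follows. In $X$ it starts an action attaining the minimum in (3). In $(X,a,t)$ it waits for the first age $t'\in[t,\Delta_a)$ at which $Q_b(t')=W(t')$ for some $b$, and starts that $b$. If there is no such age, it waits for $a$ to terminate.

**Lemma 2** *Equations (1)–(4) have exactly one bounded solution, namely $J^*$. The functions $N,Q_b,W$ are continuous, and the greedy policy is optimal.*

**Proof:** Translation is continuous in $L^1$. Thus if the functions $W$ are bounded, each $Q_b$ has a modulus of continuity that depends only on the bound.

Apply value iteration from zero. The backup is monotone, so the iterates increase. They are bounded by the cost of the policy used in Lemma 1. They are also equicontinuous, so they converge uniformly to a bounded solution.

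Now take any bounded solution $J$. Its greedy policy attains the optimum in (4). This is clear when $U(t)=0$. When $U(t)>0$, a maximizer $t''$ in (4) has $U(t'')=U(t)$ and $Q_b(t'')=W(t'')$ for some $b$. The greedy age $t'$ lies in $[t,t'']$, so $U(t')=U(t)$ as well.

Start a policy in a decision state $s$. Let $T_n$ be the time of the $n$th termination and $s^{(n)}$ the state just after it, both frozen once the goal is reached. Applying the equations $n$ times gives

$$J(s)\le \mathbb E[T_n+J(s^{(n)})],$$

with equality for the greedy policy. A policy of finite cost reaches the goal after finitely many terminations, almost surely. Since $J$ is bounded, $J(s)$ is at most the cost of that policy.

For the greedy policy, $\mathbb E[T_n]\le J(s)$ for every $n$. So $\lim T_n$ is almost surely finite, the goal is almost surely reached, and the cost is at most $J(s)$. □

### 3.2 Folding the Equations

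Equation (2) links age $t$ both to later ages of $a$ and to ages of $b$ of the form $n-t$. So it cannot be solved by one sweep along the time axis. We instead lay all unit intervals of the axis on top of each other, in both orientations.

A *chart* is a map $\rho(z)=m+z$ or $\rho(z)=m+1-z$ on $[0,1]$, where $m$ is an integer and $0\le m<2\Delta$. For every triple $\alpha=(X,a,\rho)$ with $m<\Delta_a$, let $u_\alpha(z)=U_{X,a}(\rho(z))$.

**Lemma 3** *There are a continuously differentiable vector function $y$ on $[0,1]$, rational matrices $A,B$, and finite sets $C_\alpha$ of rational vectors such that*

$$y'=Ay+Bu,\qquad H_{X,a}(\rho(z))=\max_{c\in C_\alpha}c\cdot y(z).$$

*Each function $(N-Q_b)(\rho(z))$ has the form $c\cdot y(z)$.*

**Proof:** Let $d$ bound the degrees of the densities, and let $I^jW$ be the $j$-fold integral of $W$ from 0. The components of $y$ are

- $I^jW_{X,a}(\rho(z))$, for all $X,a,\rho$ and $1\le j\le d+1$;
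- $z^i$ and $z^iJ^*(X)$, for all solvable $X$ and $0\le i\le 2d+3$.

On each chart, $N$ and the first term of (2) are rational linear combinations of components of the second kind. Differentiating a component gives a multiple of another component, or $\pm W(\rho(z))$. The latter equals $\pm(N(\rho(z))-u_\alpha(z))$ if $m<\Delta_a$, and zero otherwise. This proves the differential equation.

On $r>0$, each density is a rational linear combination of the functions

$$k_{n,j}(r)=\mathbf 1[r<n]\,(n-r)^j/j!,\qquad 1\le n\le\Delta,\quad 0\le j\le d.$$

Taylor's formula with integral remainder gives

$$\int_0^\infty k_{n,j}(t+r)W(r)\,dr=\mathbf 1[t\le n]\;I^{j+1}W(n-t),$$

$$\int_0^\infty k_{n,j}(r)W(t+r)\,dr=I^{j+1}W(t+n)-\sum_{i=0}^j\frac{n^i}{i!}\,I^{j+1-i}W(t).$$

Let $t=\rho(z)$ with $m<\Delta_a$. Then $t+n$ is a chart. So is $n-t$ when $m<n$, and the first integral vanishes when $m\ge n$. Every integral on the right has order at least one. Hence $(N-Q_b)(\rho(z))=c\cdot y(z)$ for a rational vector $c$. Let $C_\alpha$ consist of these vectors and zero. □

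Without the option of waiting, (4) would read $U=H$. We would then have a continuous piecewise-linear differential equation, and these are known to switch finitely often (Çamlibel, Pang, & Shen, 2006). With waiting, each $u_\alpha$ is a running maximum, and these maxima run in both directions of $z$. The next lemma shows that switches still cannot accumulate. Its proof is in Appendix A.

**Lemma 4** *Let $y'=Ay+Bu$ on $[0,1]$, and let $H_\alpha(z)=\max_{c\in C_\alpha}c\cdot y(z)$ for finite sets $C_\alpha$. Suppose that each $u_\alpha$ is continuous and monotone, satisfies $u_\alpha\ge H_\alpha$, and is locally constant wherever $u_\alpha>H_\alpha$. Then $[0,1]$ splits into finitely many intervals, on each of which every $u_\alpha$ is either constant or equal to $c\cdot y$ for one fixed $c\in C_\alpha$.*

### 3.3 The Form of the Solution

An *exponential polynomial* is a finite real linear combination of functions $t^ke^{\lambda t}\cos\omega t$ and $t^ke^{\lambda t}\sin\omega t$, where $k\in\mathbb N$ and $\lambda,\omega$ are real algebraic numbers.

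**Theorem 5** *Under Assumption 1, the following hold.*

1. *For every safe $(X,a)$, the interval $[0,\Delta_a)$ splits into finitely many intervals, on each of which $F_a(t)\,J^*(X,a,t)$ is an exponential polynomial.*
2. *There are finite sets $E_{X,a}$ and a stationary optimal policy that starts actions only at happenings and in states $(X,a,t)$ with $t\in E_{X,a}$.*

**Proof:** By (4) and the continuity of $H$, the functions of Lemma 3 satisfy the hypotheses of Lemma 4. Fix one of the resulting intervals. Substitute $c\cdot y$ for each nonconstant $u_\alpha$, and append the constant ones to $y$. The extended vector satisfies a linear differential equation with a constant rational matrix. Its components are therefore exponential polynomials, and so are $U$, $W=N-U$ and each $Q_b$. This proves part 1.

On a bounded interval, an exponential polynomial either vanishes identically or has finitely many zeros. Hence $\{t\in[0,\Delta_a]:Q_b(t)=W(t)\}$ is a finite union of points and closed intervals. Let $E_{X,a}$ contain these points and endpoints for all $b$. The greedy policy then satisfies part 2. □

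Thus a multi-modal domain may require a decision at an age that cannot be read off the distributions, but with two actions it requires only finitely many such ages.

**Example:** Exponentials arise even from uniform durations. Let $a$ and $b$ be non-mutex, both uniform on $[0,1]$. The goal needs one execution of $a$ and one success of $b$, and each execution of $b$ succeeds with probability $1/2$. It is optimal to run $a$ while repeating $b$. The time $S$ until $b$ succeeds has mean 1, and for $t\le1$,

$$\Pr(S\le t)=\sum_{n\ge1}2^{-n}t^n/n!=e^{t/2}-1.$$

So $J^*(s_0)=1+\int_0^1(1-t)(e^{t/2}-1)\,dt=4\sqrt e-11/2$. □

### 3.4 An Exact Procedure

Let $\mathcal T$ be the first-order theory of the ordered real field with $\exp$, $\sin$ and $\cos$ restricted to $[0,1]$. The addition formulas define these functions on any bounded interval.

The decidability of $\mathcal T$ under Schanuel's conjecture is attributed to Macintyre and Wilkie (1996). Majumdar, Salamati, and Soudjani (2020, Theorem 8) use this result and note that a complete proof has not been published. We therefore take the decidability of $\mathcal T$ itself as our hypothesis.

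**Corollary 6** *Suppose that $\mathcal T$ is decidable. Given a domain satisfying Assumption 1, one can compute formulas defining $J^*$ on decision states and an optimal policy. One can also decide whether $J^*(s_0)$ is less than, equal to, or greater than a given rational.*

**Proof:** The safe states are computable from the serial MDP. A *template* gives, for each $W_{X,a}$, a number of pieces and a finite list of triples $(k,\lambda,\omega)$. Its real parameters are the breakpoints, the coefficients and the values $J(X)$.

For a fixed template, the integrands in (2) have computable antiderivatives of the same kind on each piece. So a computable formula in the language of $\mathcal T$ says that the parameters describe a bounded solution.

Enumerate templates until this formula is satisfiable. Theorem 5 guarantees termination, and by Lemma 2 every satisfying assignment describes $J^*$. The greedy policy and the comparisons are first-order definable from it. □

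## 4. Planning with Three Concurrent Actions

A *program* has one register, holding an integer $n\ge1$, and a finite list of instructions. One instruction is *halt*. Each of the others has one of two forms, where $p\in\{2,3\}$:

- multiply $n$ by $p$ and go to a given instruction;
- if $p$ divides $n$, divide $n$ by $p$ and go to one given instruction, and otherwise go to another.

These programs simulate two-counter machines, so it is undecidable whether a program halts on input 1 (Minsky, 1967). Put

$$\theta(z)=(5650-2z)/3.$$

**Theorem 7** *From a program $M$ one can compute a domain of concurrency at most three in which every duration is uniform on an interval with integer endpoints. The domain has states $s(z)$, $0\le z<1$, that differ only in the common age $z$ of their two running actions. For every $n\ge1$ and $z=1-1/n$,*

$$J^*(s(z))<\theta(z)\ \text{ if $M$ halts on } n,\qquad J^*(s(z))=\theta(z)\ \text{ otherwise.}$$

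*For $n=1$ the same holds with $s_0$ in place of $s(0)$. All of this remains true if only happening policies are allowed.*

We first express $M$ by rational maps of one real number. We then build a domain in which the agent pays for the squared error in applying these maps, and is rewarded for reaching *halt*.

### 4.1 Computing with One Real Number

We represent the register value $n$ by $x=1/n$. Consider a finite graph whose vertices we call *modes*. There is a mode *start* and a mode for each instruction. A test instruction $\iota$ with prime $p$ has further modes $(\iota,h)$, for $h\in\mathbb Z_p$, and $(\iota,\mathrm{div})$. Each edge $\ell$ carries a map $x\mapsto\nu_\ell(x)/\delta_\ell(x)$, as in Table 1.

| From | To | $\nu_\ell(x)$ | $\delta_\ell(x)$ |
|---|---|---|---|
| start | first instruction | $1-x$ | $1$ |
| multiplication | its successor | $x/p$ | $1$ |
| test $\iota$ | $(\iota,1)$ | $16x$ | $16+x^2$ |
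| $(\iota,h)$ | $(\iota,h+1)$ | $x$ | $1-x$ |
| $(\iota,h)$ | $(\iota,\mathrm{div})$ if $h=0$, otherwise the "no" successor | $16(1-x)$ | $x$ |
| $(\iota,\mathrm{div})$ | the "yes" successor | $px$ | $1$ |

Table 1: The edges. Those in the fourth row are *counting* edges, and those in the fifth are *exit* edges.

The *exact run* on input $n$ begins in mode *start* with $x=1-1/n$. It always takes an edge whose value lies in $[0,1]$.

This run is unique and follows $M$. Only tests need checking. If the register holds $n$, the first edge of a test produces $1/x=n+\frac1{16n}$, which holds two copies of $n$. Suppose now that $1/x=j+\frac1{16n}$ in mode $(\iota,h)$, where $h\equiv n-j+1 \pmod p$.

- If $j\ge2$, the counting edge lowers $j$ by one, and the exit edge has value $16(j-1)+1/n>16$.
- If $j=1$, the counting edge has value $16n\ge16$. The exit edge restores $x=1/n$, and $h\equiv n$ selects the correct branch.

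In particular, every edge that the exact run declines has value at least 16.

For a mode $\sigma$, let $D_\sigma\subseteq[0,1]$ be the set of values that the exact run takes in that mode. Define

$$g_\sigma(x)=\min\{1,\operatorname{dist}(x,D_\sigma)\}^2,\qquad P_\ell(x,y)=\big(\delta_\ell(x)\,y-\nu_\ell(x)\big)^2,$$

with $g_\sigma\equiv1$ if $D_\sigma$ is empty. The functions $g_\sigma$ are used only in the analysis.

**Lemma 8** *Let $K=10^6$. For every edge $\ell$ from $\sigma$ to $\sigma'$ and all $x,y\in[-8,8]$,*

$$g_{\sigma'}(y)\le K\big(g_\sigma(x)+P_\ell(x,y)\big).$$

**Proof:** We may assume $g_\sigma(x)<1$. Write $\psi(x,y)=\delta_\ell(x)y-\nu_\ell(x)$, and take any $c\in D_\sigma$. The numbers $\nu_\ell(c)$ and $\delta_\ell(c)$ are nonnegative, and by Table 1 the larger is at least $1/2$.

If the exact run takes $\ell$ at $c$, then $\delta_\ell(c)\ge1/2$ and $\nu_\ell(c)/\delta_\ell(c)\in D_{\sigma'}$. Hence $\operatorname{dist}(y,D_{\sigma'})\le2|\psi(c,y)|$. Otherwise $\nu_\ell(c)\ge16\,\delta_\ell(c)$, so $|\psi(c,y)|\ge\nu_\ell(c)/2\ge1/4$. In both cases $\sqrt{g_{\sigma'}(y)}\le4|\psi(c,y)|$.

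On $[-8,8]^2$ we have $|\partial\psi/\partial x|\le144$. Taking the infimum over $c$ gives

$$\sqrt{g_{\sigma'}(y)}\le4|\psi(x,y)|+576\sqrt{g_\sigma(x)}.$$

The Cauchy–Schwarz inequality completes the proof. □

### 4.2 The Domain

**Steps:** Three *threads* execute steps $k=-2,-1,0,1,\dots$, with step $k$ on thread $k\bmod3$. Step $k$ may start once all steps $j\le k-3$ have terminated. It lasts $300+\xi_k$, where $\xi_k$ is uniform on $[-4,4]$. The exceptions are steps $-2$ and $-1$, which last $100+\xi_{-2}$ and $200+\xi_{-1}$.

In $s_0$ no step has started. In $s(z)$ steps $-2$ and $-1$ are running with age $z$, and step 0 has not started.

**Labels:** The agent starts each step $k\ge1$ with a *label* of its choice: an edge, *accept* or *quit*. The outcome of the step includes a coin that shows heads with a small probability $q$.

A finite automaton reads the steps in numerical order and keeps a mode, initially $\sigma_0=\textit{start}$. The label of step $k$ is *valid* if it is an edge leaving $\sigma_{k-1}$, or if it is *accept* and $\sigma_{k-1}=\textit{halt}$. Let $\ell_k$ be the label if it is valid, and *quit* otherwise. If $\ell_k$ is an edge and the coin shows heads, then $\sigma_k$ is the target of that edge and the simulation continues. Otherwise the simulation stops, and we put $\tau=k$.

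**Endings:** Steps $\tau+1,\dots,\tau+5$ still take place, but their labels and coins are ignored. The outcome of step $\tau+3$ includes an *ending*

$$e=(i,j,m,r)\in\{0,\dots,4\}^2\times\{1,2\}\times\{1,2,3\},$$

whose distribution depends only on $\ell_\tau$. There are 150 endings. In place of steps $\tau+6,\tau+7,\tau+8$, and under the same starting rule, the threads begin the *sequences* of Table 2.

| In place of step | First action | Followed by |
|---|---|---|
| $\tau+6$ | $[296,304]$ | $j$ actions, each $[0,400]$ |
| $\tau+7$ | $[196,204]$ | $i$ actions, each $[0,400]$ |
| $\tau+8$ | $[96,104]$ | one action, $[100m,\,100m+100]$ |

Table 2: The three sequences. Each duration is uniform on the interval shown.

Once $r$ sequences have finished, a thread that has finished may start a *closing* action, uniform on $[500,600]$. Closing actions are the only actions that achieve the goal.

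**Lemma 9** *For rational $q$ and rational ending distributions, these rules are realized by a computable TGP-style domain of concurrency at most three.*

Appendix B gives the encoding.

For the analysis we draw in advance all $\xi_k$, all coins, a uniform variable that selects the ending, and the durations used in the sequences. When starting from $s_0$ we take $z=0$. Define the *nominal start times*

$$t_{-2}=-200-z,\qquad t_{-1}=-100-z,\qquad t_0=0,\qquad t_{k+3}=t_k+300+\xi_k.$$

Under any policy, step $k$ terminates no earlier than $t_{k+3}$. The simulated number is the *gap* $x_k=t_k-t_{k-1}-100$. It satisfies

$$x_{-1}=0,\qquad x_0=z,\qquad x_k=\xi_{k-3}-x_{k-1}-x_{k-2}\quad(k\ge1). \tag{5}$$

Let $\mathcal F_k$ be generated by the $\xi_j$ with $j\le k-3$ and the coins of steps $j\le k-1$. It determines $t_j$ and $x_j$ for all $j\le k$. We write $\mathbf t_k=(t_{k+6},t_{k+7},t_{k+8})$.

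### 4.3 Polynomial Costs from Make-Span

Suppose that the three sequences begin at times $v=(v_1,v_2,v_3)$ and run without pauses. For $e=(i,j,m,r)$, let $M_e(v)$ be the expected time at which $r$ of them have finished. The next lemma shows that a slight bias in the choice of ending can charge any small polynomial of two consecutive gaps, up to degree four in each.

**Lemma 10** *There is a norm on the polynomials $\varphi(x,y)$ of degree at most four in each variable with the following property. If $\varphi$ has rational coefficients and $\|\varphi\|\le1/1200$, one can compute a rational distribution $\mu_\varphi$ on endings such that*

$$\sum_e\mu_\varphi(e)M_e(v)=\frac{v_1+v_2+v_3+1600}{3}+\Lambda_\varphi(v), \tag{6}$$

*where*

1. *$|\Lambda_\varphi(v)|\le1/12$ for all $v$;*
2. *raising one coordinate of $v$ by $d\ge0$ raises (6) by at least $d/4$;*
3. *for $k\ge1$, $\ \mathbb E[\Lambda_\varphi(\mathbf t_k)\mid\mathcal F_k]=\varphi(x_{k-1},x_k)$ whenever $|x_{k-1}|,|x_k|\le8$.*

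**Proof:** The three order statistics of the finishing times add up to the sum of those times. Under the uniform distribution on endings, the total length of the sequences has mean 1600. So the uniform distribution satisfies (6) with $\Lambda=0$.

Let $\Lambda_{ij}=M_{(i,j,2,3)}-M_{(i,j,1,3)}$. Changing $m$ from 1 to 2 shifts one finishing time by 100, so $0\le\Lambda_{ij}\le100$. Both terms of $\Lambda_{ij}$ are nondecreasing and 1-Lipschitz in each coordinate. Their difference is therefore 1-Lipschitz in each coordinate.

Condition on $\mathcal F_k$, put $x=x_{k-1}$ and $y=x_k$, and begin the sequences at $\mathbf t_k$. Measured from $t_{k-1}+1000$, the finishing times are

$$y+n_1+Z'_j,\qquad -x+n_2+Z_i,\qquad n_3+Z''_m.$$

Here $Z_i$ and $Z'_j$ are sums of $i$ and $j$ uniform variables on $[0,400]$, and $Z''_m$ is uniform on $[100m,100m+100]$. Each of $n_1,n_2,n_3$ is a sum of at most four uniform variables on $[-4,4]$. These six variables are independent of each other and of $\mathcal F_k$.

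Subtracting the distribution functions of the two maxima gives

$$\mathbb E[\Lambda_{ij}(\mathbf t_k)\mid\mathcal F_k]=\int w(t)\,\Pr(Z_i\le t+x-n_2)\,\Pr(Z'_j\le t-y-n_1)\,dt, \tag{7}$$

where $w(t)=\Pr(n_3+Z''_1\le t)-\Pr(n_3+Z''_2\le t)$. The function $w$ vanishes outside $[84,316]$ and has integral 100.

For $t\in[84,316]$ and $|x|,|y|\le8$, both $t+x-n_2$ and $t-y-n_1$ lie in $[60,340]$. On that interval $\Pr(Z_i\le s)=s^i/(i!\,400^i)$, and likewise for $Z'_j$. So (7) is a polynomial $G_{ij}(x,y)$ with rational coefficients that do not depend on $k$. It contains $x^iy^j$ with a nonzero coefficient, and all its monomials divide $x^iy^j$. The 25 polynomials $G_{ij}$ thus form a basis.

Write $\varphi=\sum c_{ij}G_{ij}$ and define $\|\varphi\|=\sum|c_{ij}|$. Start from the uniform distribution. For each $i,j$, add $c_{ij}$ to the probability of $(i,j,2,3)$ and subtract it from that of $(i,j,1,3)$. Since $1/1200<1/150$, the result is a distribution $\mu_\varphi$. It has $\Lambda_\varphi=\sum c_{ij}\Lambda_{ij}$, and the three properties follow. □

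We can now complete the domain. After the last label $\ell=\ell_\tau$, the ending is drawn from $\mu_{\varphi_\ell}$, where

$$\varphi_{\rm quit}=0,\qquad\varphi_{\rm accept}=-\eta,\qquad\varphi_\ell=\frac{\eta P_\ell-100q}{1-q}\ \text{ for an edge }\ell.$$

Table 1 yields finitely many polynomials $P_\ell$. So there is a rational $C\ge1$, independent of $M$, such that every $\|\varphi_\ell\|$ is at most $C\eta$ whenever $0<q\le\eta\le1/2$. We fix

$$\eta=\frac1{1200\,C},\qquad q=\frac\eta K,$$

and abbreviate $\Lambda_{\varphi_\ell}$ to $\Lambda_\ell$.

### 4.4 The Cost of a Policy

A policy may delay a step in order to see how other steps turn out, so we must account for delays. The *lateness* $L_k\ge0$ of step $k\ge1$ is its actual start time minus $t_k$. Lateness cannot decrease along a thread. Define

$$L=\max_{1\le k\le\tau}L_k,\qquad Y=100(\tau-1)+\Lambda_{\ell_\tau}(\mathbf t_\tau).$$

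Note that $\mathbb E[\tau]<\infty$, since $\tau$ is at most the index of the first coin that shows tails.

A policy is *prompt* if it keeps each thread working without a pause from time 0 to the end of its sequence, except that it starts a closing action as early as possible and starts nothing afterwards. A prompt policy is a happening policy, and it starts step $k\ge0$ at time $t_k$.

Promptness is feasible if $|x_k|\le8$ for all $k\le\tau$. Indeed, (5) gives $x_{k+3}-x_k=\xi_k-\xi_{k-1}$, so $|x_k|\le32$ for all $k\le\tau+8$. The times $t_k$ are then increasing, and the starting rule never forces a pause.

**Lemma 11** *A policy of finite expected make-span has expected make-span at least*

$$\theta(z)+\mathbb E[Y]+\mathbb E[L]/4.$$

*A prompt policy has expected make-span exactly $\theta(z)+\mathbb E[Y]$.*

**Proof:** The goal cannot be reached before step $\tau+3$ terminates, so $\tau$, $\ell_\tau$ and $L$ are almost surely defined. They are settled before that step starts, and hence depend only on the $\xi_k$ and the coins.

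Obtain $v$ from $\mathbf t_\tau$ by adding $L$ to the coordinate of a thread on which $L$ is attained. No sequence can begin before its coordinate of $v$. Given the $\xi_k$ and the coins, the ending has distribution $\mu_{\varphi_{\ell_\tau}}$ and the durations in the sequences have their original distributions. By Lemma 10, the expected start time of the first closing action is at least

$$\mathbb E\Big[\frac{t_{\tau+6}+t_{\tau+7}+t_{\tau+8}+1600}3+\Lambda_{\ell_\tau}(\mathbf t_\tau)+\frac L4\Big].$$

That action must terminate, which adds 550 in expectation. For a prompt policy, $L=0$ and the closing action outlasts everything else that is running, so the bound is exact.

Finally,

$$\frac{t_{\tau+6}+t_{\tau+7}+t_{\tau+8}}3=800-\frac{2z}3+100(\tau-1)+\frac13\sum_{j=-2}^{\tau+5}\xi_j.$$

Whether $j\le\tau+5$ is settled by steps numbered at most $j-6$, before step $j$ can start. This event is therefore independent of $\xi_j$. Since $\mathbb E[\tau]<\infty$, the last sum has mean zero. The constants add up to $800+1600/3+550=5650/3$. □

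We split $Y$ into contributions of single steps. Write $Y=\sum_{k\ge1}Y_k$, where

$$Y_k=100\cdot\mathbf 1[\tau>k]+\Lambda_{\ell_k}(\mathbf t_k)\,\mathbf 1[\tau=k].$$

Step $k\ge1$ is *regular* if $\tau\ge k$, $|x_j|\le2$ for all $j<k$, and $L_j\le1$ for all $1\le j\le k$. Call this event $R_k$. The events $R_k$ decrease with $k$, and $|x_k|\le8$ on $R_k$ by (5).

**Lemma 12** *For a policy of finite expected make-span, $R_k\in\mathcal F_k$. On $R_k$ the label $\ell_k$ is $\mathcal F_k$-measurable, and*

$$\mathbb E[Y_k\mid\mathcal F_k]=\begin{cases}\eta\,P_{\ell_k}(x_{k-1},x_k)&\text{if $\ell_k$ is an edge,}\\-\eta&\text{if }\ell_k=\textit{accept},\\0&\text{if }\ell_k=\textit{quit}.\end{cases}$$

**Proof:** We use induction on $k$, with $R_0$ the sure event. By the induction hypothesis, the event

$$R_{k-1}\cap\{\tau\ge k\}\cap\{|x_{k-1}|\le2\}$$

belongs to $\mathcal F_k$. On this event $|x_k|\le8$, so $t_{k-2}$ and $t_{k-1}$ are at least $t_k-210$. Hence none of steps $k-2,k-1,k$ can terminate before $t_k+86$, and no later step can start before then.

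Up to time $t_k+1$, the policy thus observes terminations only of steps $j\le k-3$. So $\mathcal F_k$ determines whether it starts step $k$ by that time, and with which label. This proves the measurability claims.

The coin of step $k$ is independent of $\mathcal F_k$ and $\mathbf t_k$ jointly. For an edge, part 3 of Lemma 10 therefore gives

$$\mathbb E[Y_k\mid\mathcal F_k]=100q+(1-q)\,\varphi_{\ell_k}(x_{k-1},x_k)=\eta P_{\ell_k}(x_{k-1},x_k).$$

For the other two labels $\tau=k$, and the conditional expectation is the constant $\varphi_{\ell_k}$. □

### 4.5 Proof of Theorem 7

The prompt policy that quits at step 1 costs exactly $\theta(z)$, by Lemmas 11 and 12. We show that a happening policy does better if $M$ halts on $n$, and that no policy does better otherwise.

**Case 1: $M$ halts.** Let the exact run have values $z=x^*_0,x^*_1,\dots,x^*_T$ and edges $\ell^*_1,\dots,\ell^*_T$, ending in mode *halt*. The gaps match these values with probability zero, so we allow tolerances, chosen backwards from the end.

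Put $\gamma_{T+1}=1$ and $\epsilon_{T+1}=1/3$. For $k=T,\dots,1$, choose $\epsilon_k\in(0,\epsilon_{k+1}]$ so that

$$P_{\ell^*_k}(x,y)\le q\gamma_{k+1}/2\quad\text{whenever }|x-x^*_{k-1}|\le\epsilon_k\text{ and }|y-x^*_k|\le\epsilon_k.$$

This is possible because $P_{\ell^*_k}(x^*_{k-1},x^*_k)=0$. Then put $\gamma_k=\epsilon_kq\gamma_{k+1}/8>0$.

Consider the following prompt policy. At step $k\le T$ it plays $\ell^*_k$ if $|x_k-x^*_k|\le\epsilon_k$, and quits otherwise. At step $T+1$ it accepts. It knows $x_k$ at time $t_k$, since step $k-1$ then has age $100+x_k$. For $k<\tau$ we have $x_k\in[-1/3,4/3]$. So the policy is feasible, and all steps up to $\tau$ are regular.

We claim that, given $\mathcal F_{k-1}$ and the event $\tau\ge k$, the expectation of $\sum_{j\ge k}Y_j$ is at most $-\eta\gamma_k$. For $k=T+1$ this is Lemma 12. For $k\le T$, (5) shows that $x_k$ is conditionally uniform on an interval of length 8 that contains $[-1/3,4/3]$. The policy therefore plays $\ell^*_k$ with probability $\epsilon_k/4$. By Lemma 12 and backward induction, the expectation is at most

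$$\frac{\epsilon_k}4\Big(\frac{\eta q\gamma_{k+1}}2-q\eta\gamma_{k+1}\Big)=-\eta\gamma_k.$$

By Lemma 11, the policy costs at most $\theta(z)-\eta\gamma_1<\theta(z)$.

**Case 2: $M$ does not halt.** Now $g_{\rm halt}\equiv1$. Fix any policy of finite expected make-span. For $k\ge1$ define

$$p_k=\mathbb E\big[\mathbf 1[R_k,\ \ell_k\text{ is an edge}]\;P_{\ell_k}(x_{k-1},x_k)\big],\qquad V_k=\mathbf 1[R_k,\ \tau>k]\;g_{\sigma_k}(x_k),$$

and let $V_0=g_{\rm start}(x_0)=0$. Thus $p_k$ measures the error made at step $k$, and $V_k$ measures how far the simulation has strayed from the exact run. The sums $\bar p=\sum_kp_k$ and $\bar V=\sum_k\mathbb E[V_k]$ are finite because $\mathbb E[\tau]<\infty$.

On $R_k$ we have $V_{k-1}=g_{\sigma_{k-1}}(x_{k-1})$. After an edge, the simulation continues with conditional probability $q$. Lemmas 8 and 12 give

$$\mathbb E[V_k]\le qK\big(\mathbb E[V_{k-1}]+p_k\big).$$

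Summing over $k$ and using $qK=\eta\le1/2$, we obtain

$$\bar V\le2\eta\,\bar p. \tag{8}$$

Consider two disjoint events.

- $B_1$: step $\tau$ is regular and $\ell_\tau=\textit{accept}$. Then $\sigma_{\tau-1}=\textit{halt}$, so $V_{\tau-1}=1$.
- $B_2$: step $\tau$ is not regular, and $L\le1$. Let $k\le\tau$ be the first irregular step. Then $k\ge2$ and $|x_{k-1}|>2$. Since every $D_\sigma$ lies in $[0,1]$, we get $V_{k-1}=1$.

Hence $\Pr(B_1)+\Pr(B_2)\le\bar V$.

Among the irregular steps, only step $\tau$ can contribute a negative amount to $Y$, and that amount is at least $-1/12$. Lemma 12 now gives

$$\mathbb E[Y]\ \ge\ \eta\bar p-\eta\Pr(B_1)-\frac{\Pr(B_2)+\Pr(L>1)}{12}\ \ge\ \eta\bar p-\frac{\bar V}{12}-\frac{\mathbb E[L]}{12}\ \ge\ -\frac{\mathbb E[L]}{12}.$$

The second inequality uses $\eta\le1/12$ and Markov's inequality, and the third uses (8). By Lemma 11, the policy costs at least $\theta(z)$. □

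### 4.6 Consequences

The following corollaries concern domains of concurrency at most three with uniform durations. Each holds both for general policies and for happening policies. Uniform durations satisfy the hypotheses of Mausam and Weld's conjecture that happenings suffice (their Conjecture 8), but nothing here depends on whether that conjecture is true.

**Corollary 13** *It is undecidable whether $J^*(s_0)<5650/3$. It is also undecidable whether a given policy is optimal.*

**Proof:** Apply Theorem 7 with $n=1$. For the second claim, use the prompt policy that always quits. □

One might still hope to act optimally without knowing the exact cost. Call an action an *optimal first action* if the infimum of the cost over policies that begin with it equals $J^*(s_0)$.

**Corollary 14** *No algorithm outputs an optimal first action for every such domain that has one, even if it may break ties as it likes.*

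**Proof:** Let $A_0,A_1\subseteq\mathbb N$ be disjoint recursively enumerable sets that no recursive set separates. Given $w$, construct programs $M_0,M_1$ such that $M_i$ halts on 1 exactly when $w\in A_i$.

Combine the two domains, giving them a common goal and a new selector variable. All actions of domain $i$ require the selector to equal $i$. Initially the selector is unset, and only two mutex actions $a_0,a_1$ are applicable. Action $a_i$ requires the selector to be unset, sets it to $i$, and is uniform on $[0,1]$. The concurrency is still at most three.

If $w\in A_i$, then Theorem 7 makes $a_i$ the only optimal first action. An algorithm as described would therefore separate $A_0$ from $A_1$. □

Our last corollary concerns functional forms. An expansion of the real field is *o-minimal* if every definable subset of the line is a finite union of points and intervals. One such expansion defines all functions built by finitely many arithmetic operations, comparisons, exponentials, logarithms and analytic functions restricted to compact boxes.

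**Corollary 15** *There is one fixed domain in which $z\mapsto J^*(s(z))$ is not definable in any o-minimal expansion of the real field. In particular, it does not consist of finitely many quotients of exponential polynomials.*

**Proof:** Let $M$ halt exactly on even inputs. The set $\{z:J^*(s(z))=\theta(z)\}$ contains $1-1/n$ for odd $n$ and omits it for even $n$. It therefore has infinitely many connected components. □

## 5. Related Work

The model, the state space of running actions and their ages, and the backup (2) are due to Mausam and Weld (2008). Lemma 1 adapts the serialization argument behind their maximum-concurrency heuristic. Their algorithms assume integer durations and are not affected by our negative results. Younes and Simmons (2004) model concurrent continuous delays by generalized semi-Markov decision processes, which they solve approximately with phase-type distributions.

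### 5.1 Exact Solutions in Continuous Domains

Boyan and Littman (2000), Feng et al. (2004), Marecki, Koenig, and Tambe (2007), and Sanner, Delgado, and de Barros (2011) compute with piecewise representations of value functions for non-concurrent problems. A class that is closed under backups describes every finite stage of value iteration. Theorem 5 describes the limit, in domains with cycles and no deadline.

Miller (1968) proved that finite-horizon continuous-time MDPs have optimal policies with finitely many switches. The lexicographic comparison of Taylor coefficients in Appendix A comes from his work and from the theory of conewise linear systems (Çamlibel et al., 2006). The additional difficulty in Lemma 4 is the presence of running maxima in both directions. Corollary 6 follows the method of Majumdar et al. (2020), who combine finite switching with the theory $\mathcal T$ for continuous-time MDPs.

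### 5.2 Undecidability in Planning

Planning is known to be undecidable with partial observability (Madani, Hanks, & Condon, 2003) and with numeric variables (Helmert, 2002). Dense-time planning is undecidable when an action may overlap with unboundedly many copies of itself (Gigante, Micheli, Montanari, & Scala, 2022). Our domains have none of these features.

### 5.3 Stochastic Timed Systems

The closest negative results come from verification. Bouyer and Forejt (2009) prove undecidability for stochastic timed games with two players and three clocks. Akshay, Bouyer, Krishna, Manasa, and Trivedi (2016) prove it for one player and four clocks, and give a decidable subclass with one clock. Sproston (2017) proves it for three clocks when transition probabilities may depend on clock values.

We borrow from these reductions the idea of a random test that charges the square of a simulation error. In them, a player chooses exact delays and guards test the clocks. Bouyer, Brihaye, Randour, Rivière, and Vandenhove (2020) obtain undecidability with purely continuous delays, using guards on hybrid variables that grow at different rates.

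TGP-style actions have no guards on time, and a happening policy chooses no delays. Lemma 10 supplies the missing tests, and the two cases of Section 4.5 remove the need for exact values.

Non-affine maps of a single real variable were already known to be computationally universal (Koiran & Moore, 1999; Kurganskyy, Potapov, & Sancho-Caparrini, 2008). Table 1 is a variant designed to satisfy the error bound of Lemma 8.

## 6. Future Work

The margin $\eta\gamma_1$ in Theorem 7 can be extremely small, so our results do not rule out approximation to a given tolerance. For two actions, we give no bound on the number of pieces in Theorem 5 and no running time for Corollary 6. It would also be valuable to remove the hypothesis on $\mathcal T$, and to allow atoms or unbounded supports.

Our reduction uses probabilistic outcomes as well as uncertain durations. We do not know whether exact planning is decidable when all effects are deterministic.

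## 7. Conclusions

We have located the boundary of exact expected make-span planning for TGP-style actions with independent durations and rational piecewise-polynomial densities of bounded support. Our contributions are the following.

1. With two concurrent actions, the Bellman equations have a closed-form solution with finitely many pieces. Happenings and finitely many further decision ages suffice for optimality, even with multi-modal durations.
2. That solution is computable if the theory of the reals with restricted exponential, sine and cosine is decidable.
3. With three concurrent actions and uniform durations, the threshold problem is undecidable, optimal actions are not computable, and the optimal cost function need not have any o-minimal description. Restricting decisions to happenings does not change this.

## Appendix A. Proof of Lemma 4

The hypotheses are preserved by translating or reversing $z$. By compactness, it is enough to prove the conclusion on some interval $[0,\epsilon]$. Below, $C$ denotes constants, and all estimates are for sufficiently small $z\ge0$.

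Call $z$ a *contact point* of $\alpha$ if $u_\alpha(z)=H_\alpha(z)$. Call $\alpha$ *flat* if $u_\alpha$ is constant on some interval $[0,\epsilon]$. If $\alpha$ is not flat, then positive contact points accumulate at 0, and so 0 is a contact point too. Call such an $\alpha$ *rising* if $u_\alpha$ is nondecreasing, and *falling* otherwise.

**An analytic comparison solution:** Consider the system

$$\tilde y'=A\tilde y+B\tilde u,\qquad\tilde y(0)=y(0),\qquad\tilde H_\alpha=\max_{c\in C_\alpha}c\cdot\tilde y,$$

$$\tilde u_\alpha=\begin{cases}u_\alpha(0)&\text{if $\alpha$ is flat,}\\\max\{u_\alpha(0),\tilde H_\alpha\}&\text{if $\alpha$ is rising,}\\\tilde H_\alpha&\text{if $\alpha$ is falling.}\end{cases}$$

First solve it in formal power series, taking maxima in the lexicographic order of coefficients. The coefficients of such a maximum up to degree $n$ depend only on those of its arguments up to degree $n$. So the equation determines the coefficients of $\tilde y$ one after another.

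Each maximum is attained by one of its arguments. With these arguments fixed, the series solves an affine differential equation with constant coefficients, and so it converges. For convergent series, lexicographic order agrees with pointwise order just to the right of 0.

We thus have an analytic solution on some $[0,\epsilon]$. Each $\tilde H_\alpha$ equals one fixed $c\cdot\tilde y$ there, and each $\tilde u_\alpha$ is constant or equals $\tilde H_\alpha$. After shrinking $\epsilon$, each $\tilde H_\alpha$ is also monotone. It remains to show that $u=\tilde u$ and $y=\tilde y$ near 0.

**Error bounds:** Let $e(z)=\max_{w\le z}\|u(w)-\tilde u(w)\|_\infty$. Gronwall's inequality gives

$$\|y(z)-\tilde y(z)\|\le Cz\,e(z),\qquad\|y'(z)-\tilde y'(z)\|\le C\,e(z). \tag{9}$$

In particular $|H_\alpha(z)-\tilde H_\alpha(z)|\le Cz\,e(z)$. Call $\alpha$ *good* if $|u_\alpha(z)-\tilde u_\alpha(z)|\le Cz\,e(z)$ for some $C$ and all small $z$. An index is good in each of the following cases.

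1. *It is flat.* Then $u_\alpha=\tilde u_\alpha$ near 0.
2. *It is rising.* The function $u_\alpha$ is constant between $z$ and the last contact point at or before $z$. Hence $u_\alpha(z)=\max_{[0,z]}H_\alpha$. Also $\tilde u_\alpha(z)=\max_{[0,z]}\tilde H_\alpha$, because $\tilde H_\alpha$ is monotone and $\tilde H_\alpha(0)=u_\alpha(0)$.
3. *It is falling and $\tilde H_\alpha$ is nondecreasing.* Then $H_\alpha(z)\le u_\alpha(z)\le u_\alpha(0)\le\tilde H_\alpha(z)$.
4. *It is falling and $u_\alpha=H_\alpha$ near 0.* Then $u_\alpha-\tilde u_\alpha=H_\alpha-\tilde H_\alpha$.

**Every index is good:** Suppose not. By cases 1–3, every index $\beta$ that is not good is falling and has

$$\tilde H_\beta(z)=\tilde H_\beta(0)-\gamma_\beta z^{k_\beta}+O(z^{k_\beta+1}),\qquad\gamma_\beta>0,\quad k_\beta\ge1.$$

Among these indices choose $\alpha$ with the least exponent, and put $k=k_\alpha$.

For any $\beta$ that is not good, $H_\beta(z)\le u_\beta(z)\le\tilde H_\beta(0)$. Hence $|u_\beta(z)-\tilde u_\beta(z)|\le Cz\,e(z)+Cz^k$. The good indices satisfy this bound too, and its right side is nondecreasing. So $e(z)\le Cz\,e(z)+Cz^k$, which gives $e(z)=O(z^k)$. By (9), $y'-\tilde y'=O(z^k)$.

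Near 0, the maximum defining $H_\alpha$ is attained only by vectors $c$ with $c\cdot y(0)=H_\alpha(0)$. For such a vector, $c\cdot\tilde y\le\tilde H_\alpha$ with equality at 0. So the first nonconstant term of $c\cdot\tilde y$ is $-\gamma z^j$ for some $\gamma>0$ and $1\le j\le k$. Therefore

$$(c\cdot y)'=-j\gamma z^{j-1}+O(z^j)<0$$

for small $z>0$. It follows that $H_\alpha$ is strictly decreasing on some interval $[0,w]$, and we may take $w>0$ to be a contact point.

If some point of $(0,w)$ were not a contact point, it would lie between two consecutive contact points $w_1<w_2$. Then $u_\alpha$ would be constant on $[w_1,w_2]$, giving $H_\alpha(w_1)=H_\alpha(w_2)$, which is impossible. So $u_\alpha=H_\alpha$ on $[0,w]$, and $\alpha$ is good by case 4. This is a contradiction.

Since every index is good, $e(z)\le Cz\,e(z)$, and so $e(z)=0$ for small $z$. By (9), $y=\tilde y$ there as well. □

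## Appendix B. Proof of Lemma 9

Each thread has a *counter* variable. Every action belongs to one thread, requires one value of that thread's counter, and changes the value in every outcome. Two actions of one thread are thus mutex, so the concurrency is at most three. While a thread executes steps, its counter holds the number of its current step modulo 18, with special initial values for steps $-2,-1,0$.

We extend the automaton of Section 4.2 so that it remembers $\ell_\tau$, counts the five steps after $\tau$, and remembers the ending once it has read step $\tau+3$. It is still finite.

There are nine *cell* variables. Step $k$ writes a *record* into cell $k\bmod9$. The record contains the tag $k\bmod18$, the label and outcome of the step, and the automaton's state after all steps $j\le k-3$. Records of steps $k\le0$ are marked blank, and the automaton ignores them. Initially the cells hold blank records for $k=-11,\dots,-3$.

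The precondition of step $k$ specifies its counter and the contents of the cells of steps $k-5,k-4,k-3$, with the correct tags. There is one action for each choice of these contents and of a label. The record of step $k-3$ gives the automaton's state after step $k-6$, so the three records determine its state after step $k-3$. Hence the precondition determines whether the action is an ordinary step, the step $\tau+3$ that draws the ending (and from which distribution), or the first action of a sequence. We assign its duration and outcomes accordingly.

We check by induction on the execution that this precondition is exactly the starting rule. When a thread is ready for step $k$, step $k-3$ has terminated, and hence so have all steps $j\le k-6$. No step $j\ge k+3$ has started. For $j\in\{k-5,k-4\}$, cell $j\bmod9$ therefore holds the record of step $j$ or of step $j-9$. The tags distinguish the two. So the precondition can be met exactly when all steps $j\le k-3$ have terminated.

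The mutex relation adds no further constraint between steps. Overlapping steps $j\ne k$ have $|j-k|\le2$, so they write different cells. The index $j$ exceeds each of $k-5,k-4,k-3$ by a number between 1 and 7, so step $j$ writes no cell that step $k$ reads. Their preconditions are consistent, because both hold when the later of the two starts.

The first action of a sequence copies the ending into its thread's counter. Actions of a sequence write only that counter, and all but the first read only that counter. The last one leaves a value meaning "finished, with parameter $r$".

A closing action requires this value in its own counter and in $r-1$ specified other counters. It changes its own counter and sets the goal variable. The first closing action is thus available exactly when $r$ sequences have finished, and it is not mutex with any action still running on an unfinished thread. □
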